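# Sharp Sample Size Thresholds for Network Doubling in Two-Layer Gaussian Belief Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Network doubling approximates the posterior mean and variance of a belief net query by conditioning on extra copies of the evidence. We determine when such approximations can be computed in two-layer Gaussian networks. We assume $n$ observed leaves of bounded in-degree, a number of unobserved roots that is at most a small power of $n$, polynomially bounded slopes, and the noninformative conjugate prior. The $m=n^a$ training cases and the evidence are drawn from the network itself. With $k$ copies of the evidence, the critical exponent is $a_1=1/2$, $a_2=1/3$, and $a_k=1$ for $k\ge3$. If $a<a_k$, computing the approximations to a small constant additive error is NP-hard under randomized reductions, already at in-degree four. This holds although the exact posterior mean and variance are easy to estimate by simulation. If $a>a_k$, a randomized polynomial time algorithm succeeds with probability tending to one. Two copies are therefore tractable with less data than any other positive number of copies.

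## 1 INTRODUCTION

Take a calibration problem. Unobserved concentrations $X_1,\dots,X_h$ affect instrument readings $Y_1,\dots,Y_n$ through linear regressions with normal errors. The regressions have been fitted to $m$ complete cases. A new specimen gives readings $e$, and we want the probability $q(\Theta)$ that a further reading $Y_0$ will fall in a given interval. For known parameters $\Theta$ this is a matter of linear algebra. The parameters have a posterior distribution $\Pi_0$, however, so we would like a mean and a variance for $q(\Theta)$.

Adding $k$ partial observations, each equal to $e$, changes the posterior and its moments to

$$\Pi_k(d\Theta)\propto p(e\mid\Theta)^k\,\Pi_0(d\Theta),\qquad q^{(k)}=E_{\Pi_k}q,\qquad v^{(k)}=\mathrm{Var}_{\Pi_k}q. \tag{1}$$

The targets are $q^{(0)}$ and $v^{(0)}$. The usual response is $q^{(1)}$ (Cooper and Herskovits, 1992). Van Allen *et al.* (2008) approximated $v^{(0)}$ by the delta method. Hooper *et al.* (2009) obtained $q^{(2)}$ and $v^{(2)}$ from a doubled network, and found $v^{(2)}$ more accurate than the delta method in small discrete networks. They also derived the predictive densities for continuous networks. They left the implementation for later work, expecting it to be easy when every continuous variable is observed.

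We show how far this extension can go when some continuous variables are unobserved. Table 1 summarizes Theorems 1 and 2.

*Table 1: Critical sample sizes for two-layer Gaussian networks with in-degree at most a fixed $d\ge4$, polynomially bounded slopes, the noninformative prior, and sampled data and evidence. A smaller exponent gives hardness with $h\le n^\delta$ for every $\delta>0$. A larger exponent gives polynomial time when $\delta$ is small enough.*

| Quantities | Copies of $e$ | Critical $m$ |
|---|---|---|
| Exact mean and variance | $0$ | none: simulate from $\Pi_0$ |
| Usual response | $1$ | $n^{1/2}$ |
| Network doubling | $2$ | $n^{1/3}$ |
| Further replication | $k\ge3$ | $n$ |

The exponents have a short explanation. Moving a root far into the tail of its Student distribution costs about $m$ in log density, up to logarithmic factors. Once the leaves can pay this price, the posterior can encode a combinatorial choice. A leaf with leverage $\ell$ contributes about $k(2-k)\ell/2$ on average to the negative log density. For $k=1$ this pulls the roots inward and releases about $n/m$. For $k\ge3$ it pushes them outward and releases about $n$. For $k=2$ the term cancels, leaving noise of size $\sqrt{n/m}$. Equating each amount to $m$ gives Table 1.

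Earlier hardness results for belief net inference rely on discrete variables and specially chosen evidence (Cooper, 1990; Dagum and Luby, 1993; and, for hybrid networks, Lerner and Parr, 2001). Nakamura *et al.* (2026) compute variances of marginal probabilities in discrete networks of bounded treewidth. Our networks have no discrete variables, and the difficulty comes entirely from parameter uncertainty.

Several ingredients have precedents. Products of Student densities were studied by Drèze (1977), and multivariate calibration by Brown (1982). The accumulation of small biases over many fitted parameters goes back to Neyman and Scott (1948). That a concave penalty can count nonzero coordinates is familiar from worst-case hardness of sparse regression (Chen *et al.*, 2017). In our setting the reduction controls only the true network, and must work for the data and evidence that this network generates.

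Section 2 defines the model. Section 3 reduces (1) to a single function of the root values. Section 4 proves the lower bound, and Section 5 gives the matching algorithm.

## 2 BACKGROUND

### 2.1 NETWORK VARIABLES

A *two-layer Gaussian network* has independent normal roots $X_1,\dots,X_h$ and leaves $Y_0,\dots,Y_n$. Each leaf has a normal linear regression on at most $d$ roots. The structure is known. Our quantities and our algorithm are equivariant under changes of location and scale in each variable, so we take the true parameters $\Theta^*$ to be

$$X_i\sim N(0,1),\qquad (Y_j\mid X)\sim N(b_j\cdot X,\,1).$$

Here $b_j\in\mathbb R^h$ vanishes outside the parent set $pa(j)$. Let $L\ge3$ bound the absolute values of all slopes.

The data $\mathcal D$ are $m$ independent complete cases. One more independent case has root values $x^*$, which are hidden, and leaf values $(Y_1,\dots,Y_n)=e$. A query is $q(\Theta)=P(Y_0\in A\mid e,\Theta)$ for an interval $A$.

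The integers $k\ge1$ and $d$ are fixed. The positive constants $c,C$ depend only on them and may change between occurrences. Put

$$\Lambda=h\log(Lmn).$$

We write $A\lesssim B$ for $A\le\Lambda^CB$, and $A\asymp B$ for $cB\le A\le CB$. Throughout, $m$ is large and $m\ge\Lambda^8$. Sums over $i$ run over roots, and sums over $j$ run over evidence leaves, unless stated otherwise.

### 2.2 PRIOR AND POSTERIOR

We use the conjugate prior of Hooper *et al.* (2009) in the limit where its effective sample size tends to zero. The formulas in this subsection apply to every node, a root being a node without parents.

Let $x_{[j]}=(1,x_{pa(j)})$ be the column of regressors. Let $G_j$, $\mu_j$ and $S_j$ be the Gram matrix, least squares coefficients and residual sum of squares computed from $\mathcal D$. Under $\Pi_0$ the nodes have independent parameters, with

$$S_j/\sigma_j^2\sim\chi^2_m,\qquad(\beta_j\mid\sigma_j)\sim N(\mu_j,\sigma_j^2G_j^{-1}).$$

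For a completed case $(x,e)$, let $r_j(x)$ be the value of node $j$ minus $\mu_j\cdot x_{[j]}$. Define

$$\ell_j=x_{[j]}^TG_j^{-1}x_{[j]},\qquad t_j=r_j\sqrt{\frac{k}{1+k\ell_j}},\qquad g_j(t)=\frac{m+k}{2}\log\Big(1+\frac{t^2}{S_j}\Big),$$

$$f_j(x)=\tfrac12\log(1+k\ell_j)+g_j(t_j)\ \ge 0.$$

Integrate the $k$th power of the normal density of node $j$ over $\beta_j$, and then over $\sigma_j$. The result is a constant multiple of $e^{-f_j(x)}$. Let $V$ be the sum of these functions over the roots and evidence leaves. Then

$$p(x,e\mid\Theta)^k\,\Pi_0(d\Theta)\propto e^{-V(x)}\,\Pi^x(d\Theta), \tag{2}$$

where $\Pi^x$ is the conjugate posterior after adding $k$ copies of $(x,e)$.

With $\kappa_j=(m+k)/S_j$ and $S_j\asymp m$, differentiation gives

$$|g_j''|\le C,\qquad |g_j'(t)-\kappa_jt|\le C|t|^3/m,\qquad|g_j''(t)-\kappa_j|\le Ct^2/m. \tag{3}$$

## 3 THE REPLICATED POSTERIOR

### 3.1 TYPICAL DATA

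Put $u=x-x^*$. For a leaf, write $\psi_j(x)=G_j^{-1/2}x_{[j]}=\psi_j(x^*)+B_ju$, so that $\ell_j=|\psi_j|^2$. Standard regression theory gives

$$r_j=\epsilon_j-\xi_j\cdot\psi_j-b_j\cdot u .$$

Given the root values in all $m+1$ cases, the vectors $\zeta_j=(\epsilon_j,\xi_j)$ are standard normal, $S_j\sim\chi^2_{m-|pa(j)|-1}$, and all of these are independent.

*With high probability* will mean with probability $1-O(e^{-c\Lambda^2})$. By normal tail bounds, the following event has high probability.

**(R)** The Gram matrix of $(1,X)$, divided by $m$, is within $\Lambda/\sqrt m$ of the identity in operator norm. Every node has $|S_j/m-1|\le\Lambda/\sqrt m$. Also $|x^*|\le\Lambda$, and every $|\zeta_j|\le\Lambda$.

We work on this event. If root $i$ has $N_i$ evidence children, then

$$\ell_j\asymp\frac{1+|x_{pa(j)}|^2}{m},\qquad|B_jw|^2\asymp\frac{|w_{pa(j)}|^2}{m},\qquad\Gamma(w):=\sum_j|B_jw|^2\asymp\sum_i\frac{N_iw_i^2}{m}. \tag{4}$$

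Conditional on (R) and the root values, the leaves are still independent. Each $\zeta_j$ is spherically symmetric and independent of $S_j$. Moreover $E(\kappa_j\zeta_j\zeta_j^T)$ is $1+O(1/m)$ times the identity. Expectations over the data below refer to this conditional law.

We often need Hoeffding's inequality uniformly in $x$. Put $\langle x\rangle=1+\log(1+|x|)$. Suppose the randomness in $F_j(x,w)$ comes only from leaf $j$, and $|F_j|\le c_j(x,w)$ with $c_j$ nonrandom. Suppose both have local Lipschitz constants at most $\{Lmn(1+|x|)\}^C$. Then with high probability, for all $x$ and all unit vectors $w$,

$$\Big|\sum_j(F_j-EF_j)\Big|\le\Lambda\sqrt{\langle x\rangle}\,\Big\{\Big(\sum_jc_j^2\Big)^{1/2}+\frac1m\Big\}. \tag{5}$$

Indeed, the shell $l\le\langle x\rangle<l+1$ has a sufficiently fine net of $e^{C\Lambda l}$ pairs $(x,w)$. At each pair, the inequality with half the stated bound fails with probability at most $2e^{-\Lambda^2l/8}$. Sum over the nets and over $l\ge1$. All functions to which we apply (5) satisfy the Lipschitz condition by direct differentiation.

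### 3.2 THE AVERAGE EFFECT OF A LEAF

Define $\gamma_0(\psi)=\{k/(1+k|\psi|^2)\}^{1/2}$ and $\gamma(\psi)=\gamma_0(\psi)(1,-\psi)$. We have $1\le|\gamma|^2\le k$, and the first two derivatives of $\gamma$ are bounded. Then

$$t_j=t_j^0-\rho_j,\qquad t_j^0=\zeta_j\cdot\gamma(\psi_j),\qquad\rho_j=\gamma_0(\psi_j)\,b_j\cdot u .$$

Let $f_j^0$ be $f_j$ with $t_j^0$ in place of $t_j$. The two functions agree at $x^*$, and they agree everywhere if $b_j=0$. Put $\tilde\ell_j=\min(\ell_j,1)$ and

$$\phi_k(\ell)=\frac12\log(1+k\ell)-\frac{k(k-1)\ell}{2(1+k\ell)},\qquad\text{so that}\quad\phi_k'(\ell)=\frac{k(2-k+k\ell)}{2(1+k\ell)^2}. \tag{6}$$

**Lemma 1.** Fix a set $I$ of evidence leaves and put $T=\sum_{j\in I}\tilde\ell_j(x)$. With high probability, for all $x$,

$$\Big|\sum_{j\in I}\big\{f_j^0(x)-f_j^0(x^*)-\phi_k(\ell_j(x))+\phi_k(\ell_j(x^*))\big\}\Big|\lesssim\frac Tm+\sqrt{\langle x\rangle T}.$$

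*Proof.* By spherical symmetry, $Eg_j(t_j^0)=Eg_j(|\gamma|\epsilon_j)$. By (3), its derivative with respect to $|\gamma|^2$ is $1/2+O(1/m)$. Since $|\gamma|^2-k=-k(k-1)\ell_j/(1+k\ell_j)$, we obtain

$$Ef_j^0=\text{const}+\phi_k(\ell_j)+O(\tilde\ell_j/m).$$

By (4), $\ell_j(x^*)\lesssim\tilde\ell_j(x)$. As $\gamma$ is bounded and Lipschitz, the values of $g_j(t_j^0)$ at $x$ and $x^*$ differ by $\lesssim\tilde\ell_j(x)^{1/2}$. Apply (5). ∎

### 3.3 REDUCTION TO ONE REPLICATE

Given $\Theta$ and $e$, the roots are normal with some mean $\bar x_\Theta$ and precision matrix $K_\Theta$. Put $J(\Theta)=(\det K_\Theta)^{-(k-1)/2}$. The $k$th power of this normal density, multiplied by $J$, is a constant multiple of the $N(\bar x_\Theta,(kK_\Theta)^{-1})$ density. It follows from (2) that under

$$P_k(dx,d\Theta)\propto e^{-V(x)}J(\Theta)\,\Pi^x(d\Theta)\,dx \tag{7}$$

we have $\Theta\sim\Pi_k$ and $(x\mid\Theta)\sim N(\bar x_\Theta,(kK_\Theta)^{-1})$.

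Two crude bounds on the weight $J$ will be useful:

$$\max\big\{E_{\Pi^x}J^2,\ (E_{\Pi^x}J)^{-1}\big\}\le\{Lmn(1+|x|)\}^{Ch}. \tag{8}$$

For the first, use $K_\Theta\succeq\mathrm{diag}(\sigma_i^{-2})$ and $(S_i+t_i^2)/\sigma_i^2\sim\chi^2_{m+k}$. For the second, use $\det K_\Theta\le(\mathrm{tr}K_\Theta)^h$, Jensen's inequality, and $E_{\Pi^x}\mathrm{tr}K_\Theta\le\{Lmn(1+|x|)\}^C$.

**Lemma 2.** Suppose $V(x)\ge\min V+\sqrt m\log|x|$ whenever $|x|\ge e^{\Lambda^2}$. Then the set $\mathcal S=\{V\le\min V+\Lambda^4\}$ satisfies $P_k(x\notin\mathcal S)\le e^{-\Lambda^3}$.

*Proof.* Subtract a constant so that $\min V=0$. On $|x|\le e^{\Lambda^2}+1$ we have $|\nabla V|\le e^{C\Lambda^2}$ and, by (8), $|\log E_{\Pi^x}J|\le C\Lambda^3$. A small ball around a minimizer therefore contributes at least $e^{-C\Lambda^3}$ to the total mass in (7). Points outside $\mathcal S$ with $|x|\le e^{\Lambda^2}$ contribute at most $e^{C\Lambda^3-\Lambda^4}$. The remaining points contribute at most the integral of $e^{C\Lambda}|x|^{Ch-\sqrt m}$ over $|x|>e^{\Lambda^2}$, which is below $e^{-\Lambda^4}$. ∎

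## 4 HARDNESS BELOW THE THRESHOLD

Put $a_1=1/2$, $a_2=1/3$, and $a_k=1$ for $k\ge3$. Fix a rational $a\in(0,a_k)$ and $\delta>0$.

Vertex cover in cubic graphs is APX-hard (Alimonti and Kann, 2000). Together with the PCP theorem (Arora *et al.*, 1998), this gives a constant $\alpha\in(0,1)$ for which the following problem is NP-hard. Given a cubic graph on $s$ vertices and an integer $p$, decide whether the minimum cover size $\nu$ satisfies

$$\nu\le p-\alpha s\quad\text{(small case)}\qquad\text{or}\qquad\nu\ge p+\alpha s\quad\text{(large case)}.$$

Since $s/2\le\nu\le s$, we may assume $s/2\le p\le s$.

### 4.1 THE NETWORK

Take $n=s^{C_2}$, $m=\lceil n^a\rceil$ and $L=n^{C_1}$. The integer $C_1\ge8$ is chosen in Section 4.3. The integer $C_2$ is large enough that $s$ and $\Lambda=O(s\log n)$ are below any fixed power of $n$ that we need. Limits are taken as $s\to\infty$, and the constants $C$ do not depend on $C_1$ or $C_2$.

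There is one root for each vertex, and there are two further roots $H$ and $Z$. Their values are $x_1,\dots,x_s,x_H,z$. The leaves are as follows.

- Each edge has a leaf whose parents are its two endpoints, $H$ and $Z$. Its true slope on $Z$ is $L$.
- There are $(p-1)m$ leaves whose only parent is $H$.
- The remaining $N\ge n/2$ evidence leaves have $Z$ as their only parent. We call these the *private* leaves.
- The query leaf $Y_0$ has $H$ as its only parent.

All other true slopes are zero. The edge leaves measure $z^*$ very precisely. We show that the private leaves nevertheless move the posterior away from $z^*$. Every edge leaf then appears to be an outlier, and explaining it requires an extreme value for $H$ or for one of its endpoints.

### 4.2 THE PRIVATE LEAVES

Let $V_Z(z)$ be the part of $V$ contributed by $Z$ and the private leaves. Let $z_0$ minimize it, and put $\Delta=sm\log^2n$.

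**Lemma 3.** With probability $1-o(1)$:

(a) $V_Z(z)\ge V_Z(z_0)+\Delta/2$ whenever $|z-z^*|\le1/n$;

(b) $V_Z(z)\ge V_Z(z_0)+m\log|z|$ whenever $|z|\ge n$. In particular, $|z_0|<n$.

*Proof.* The law of large numbers gives $V_Z(z^*)\le CN$. For $|z|\ge n$, (4) gives $V_Z(z)\ge(N/2)\log(c|z|)$. This proves (b).

We have $|V_Z'|\le Cn$. For (a) it therefore suffices to find $z'$ with $V_Z(z')\le V_Z(z^*)-\Delta$. The private leaves share the leverage $\ell(z)=1/m+(z-\mu_Z)^2/S_Z$.

*Case $k=1$.* Take $z'=\mu_Z$, which also minimizes the root term. With probability $1-o(1)$,

$$\phi_1(\ell(z^*))-\phi_1(\ell(z'))\ge c/(m\log n).$$

The error in Lemma 1 is $\lesssim N/m^2+\sqrt{N/m}$. So $V_Z$ drops by at least $cN/(m\log n)$, which exceeds $\Delta$ because $a<1/2$.

*Case $k\ge3$.* Choose $z'$ with $\ell(z')=1/3$. By (6), $\phi_k(1/3)<0$, while $\phi_k(\ell(z^*))=o(1)$. The error in Lemma 1 is $\lesssim N/m+\sqrt N$, and the root term is $O(m)$. So $V_Z$ drops by at least $cN$, which exceeds $\Delta$ because $a<1$.

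*Case $k=2$.* Here we use the unconditioned law of the leaves. Fix $z\ne z'$, and fix training values of $Z$ satisfying (R). Then $V_Z(z)-V_Z(z')$ is a constant plus a sum of $N$ independent, identically distributed terms

$$D_j=g_j(t_j^0(z))-g_j(t_j^0(z')).$$

Since $\sqrt m\,\psi_j(z)\to(1,z)$, the variable $\sqrt mD_j$ converges in law to $2(z'-z)$ times a product of two independent standard normals. It is bounded by a fixed multiple of $\kappa_j|\zeta_j|^2$, so its moments converge too. By Lyapunov's theorem, the centered sum divided by $\sqrt{N/m}$ has a nondegenerate normal limit. Because $a<1/3$, we have $\Delta=o(\sqrt{N/m})$. Hence

$$P\{|V_Z(z)-V_Z(z')|\le\Delta\}\to0. \tag{9}$$

The private leaves have true slope zero, so the random function $V_Z$ is independent of $z^*$. Let $z_1,\dots,z_R$ be independent copies of $z^*$. By exchangeability, some $z_l$ satisfies $V_Z(z_l)\le V_Z(z^*)$ with probability at least $R/(R+1)$. By (9) and dominated convergence, all $R$ differences exceed $\Delta$ in absolute value with probability $1-o(1)$. Since $R$ is arbitrary, (a) follows. ∎

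### 4.3 THE POSTERIOR CHOOSES A COVER

Put $\theta_i=\log^+|x_i|/\log L$ for each vertex and for $H$. For an edge $ii'$, put $\theta_{ii'}=\max(\theta_i,\theta_{i'},\theta_H)$.

We first bound $V$ from below. Every node satisfies $g_j(t)\ge m\log(1+|t|)-Cm\log n$. A root other than $Z$ therefore contributes at least $m\theta_i\log L-Cm\log n$. Each leaf with sole parent $H$ contributes at least $\theta_H\log L-C\log n$ through its leverage term. Thus, for all $x$,

$$V(x)\ge V_Z(z)+m\log L\,\Big(\sum_{i=1}^s\theta_i+p\theta_H\Big)-Csm\log n. \tag{10}$$

Now suppose $|z-z^*|\ge1/n$. The leaf of edge $ii'$ has $1+k\ell_j\le C(1+|z|)^2L^{2\theta_{ii'}}$, so $|\rho_j|\ge n^{-2}L^{1-\theta_{ii'}}$. Also $1+|t_j|\ge(1+|\rho_j|)/(1+|t_j^0|)$ and $|t_j^0|\le C\Lambda$. We may therefore add $\sum_{ii'}(1-\theta_{ii'})_+$ inside the parentheses in (10).

For each $y$, the size of $\{i\le s:\theta_i>y\}$ plus the number of edges that this set fails to cover is at least $\nu$. Integrating over $\theta_H<y<1$ gives

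$$\sum_{i=1}^s\theta_i+\sum_{ii'}(1-\theta_{ii'})_+\ge\nu(1-\theta_H)_+ .$$

Consequently, when $|z-z^*|\ge1/n$,

$$V(x)\ge V_Z(z_0)+m\log L\,\{p\theta_H+\nu(1-\theta_H)_+\}-Csm\log n. \tag{11}$$

For an upper bound, set $z=z_0$. Give the value $L$ either to $H$ or to the vertices of a minimum cover, and give the value zero to the other roots. Each edge leaf then has $|\rho_j|\le Cn\sqrt m$ and contributes $O(m\log n)$. A leaf with sole parent $H$ contributes at most $\theta_H\log L+C\log n$, since $\max_j|\zeta_j|^2\le C\log n$ with probability $1-o(1)$. Hence

$$\min V\le V_Z(z_0)+m\log L\,\min(\nu,p)+Csm\log n. \tag{12}$$

By (10), (12) and Lemma 3(b), we have $V(x)-\min V\ge m(\log|x|-C\Lambda)$. So Lemma 2 applies.

Let $x\in\mathcal S$. Since $sm\log L=o(\Delta)$, Lemma 3(a) and (12) force $|z-z^*|>1/n$. Comparing (11) with (12) yields

$$p\theta_H+\nu(1-\theta_H)_+\le\min(\nu,p)+Cs/C_1 .$$

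Choose $C_1$ so that $C/C_1\le\alpha/4$. In the small case this gives $\theta_H\le1/4$. In the large case it gives $3/4\le\theta_H\le2$. Thus every $x\in\mathcal S$ satisfies

$$|x_H|\le L^{1/4}\quad\text{(small case)},\qquad L^{3/4}\le|x_H|\le L^2\quad\text{(large case)}. \tag{13}$$

### 4.4 READING THE ANSWER

By Lemma 2 and Markov's inequality, for $\Theta$ in a set of $\Pi_k$-probability $1-o(1)$, the conditional probability that (13) fails is at most $L^{-3}$. Fix such a $\Theta$. Given $\Theta$, the variable $x_H$ is normal.

In the large case, suppose both intervals $\pm[L^{3/4},L^2]$ have probability at least $y$. By unimodality, the density between them is at least $y/L^2$, so $y\le1/L$. In either case, then, a single interval described by (13) has probability $1-o(1)$. This remains true when the variance is multiplied by $k$. By (7), that operation gives the law of $H$ given $e$ and $\Theta$.

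Let $(\beta_{00},\beta_{01},\sigma_0)$ be the intercept, slope and standard deviation of $Y_0$. Under $\Pi_k$ they are independent of the other parameters and keep their $\Pi_0$ law. With probability $1-o(1)$ they satisfy $|\beta_{00}|\le1$, $1/m\le|\beta_{01}|\le1$ and $\sigma_0\le2$. Two queries now reveal the answer.

- Take $A=[-\sqrt L,\sqrt L]$. Then $q^{(k)}\to1$ in the small case and $q^{(k)}\to0$ in the large case, in probability.
- Take $A=(\sqrt L,\infty)$. In the small case $v^{(k)}\to0$. In the large case, $q(\Theta)$ is within $o(1)$ of the indicator of $\beta_{01}\bar x_{\Theta,H}>0$, in probability. Conditioning on $\bar x_\Theta$ gives $v^{(k)}\ge\pi(1-\pi)-o(1)$, where $\pi=\Pi_0(\beta_{01}>0)$. The true slope is zero, so $\pi$ is asymptotically uniform on $(0,1)$. Hence $v^{(k)}\ge0.047$ with probability at least $0.9-o(1)$.

A reduction can sample $\mathcal D$ and $e$ to any polynomial number of digits. An approximation algorithm with success probability $3/4$ and the accuracy stated below would then decide the gap problem with probability at least $0.65-o(1)$. Repetition amplifies this probability. We have proved the following.

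**Theorem 1.** Fix $k\ge1$, a rational $a\in(0,a_k)$, and $\delta>0$. Consider two-layer Gaussian networks with the noninformative prior, $d=4$, $h\le n^\delta$, $L\le n^{C_1}$ and $m=\lceil n^a\rceil$, where $C_1$ is a sufficiently large constant depending on $k$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial time algorithm performs either of the following tasks for every such network and interval query, with probability at least $3/4$ over $\mathcal D$, $e$ and its own coins:

1. computing $q^{(k)}$ within a fixed additive error smaller than $1/2$;
2. computing $v^{(k)}$ within additive error $1/50$.

This holds even if the algorithm is told $\Theta^*$.

On these instances the targets are trivial. For $\Theta\sim\Pi_0$, the sum of squared standardized residuals of $(x^*,e)$ is at most $n^2$ with probability $1-o(1)$. The vector $\bar x_\Theta$ minimizes this sum, so $|\bar x_{\Theta,H}|\le Cn$. The conditional variance of $H$ is at most $\sigma_H^2$. For the first query we therefore have $q^{(0)}\to1$ and $v^{(0)}\to0$, in agreement with $q(\Theta^*)\to1$. In the large case, $q^{(k)}$ misses its target by $1-o(1)$.

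## 5 COMPUTATION ABOVE THE THRESHOLD

We return to an arbitrary two-layer Gaussian network. Put

$$\tau=n^{a_k},\qquad\eta=(\tau/m)^{1/4},\qquad\|w\|^2=|w|^2+\sum_j(b_j\cdot w)^2,\qquad\mathcal B=\{x:\|u\|^2\le\eta^2m\}.$$

Assume $m\ge\tau\Lambda^{C_0}$. We choose $C_0$ last, so every quantity that is $\lesssim\eta$ is as small as we wish. We use the inequalities $n\le\tau^3$ and $m^{-1/2}\le\eta^2$ without comment. The second derivative of $V$ in direction $w$ is written $\nabla^2V(x)[w]$.

### 5.1 LOCATING THE MINIMUM

**Lemma 4.** With high probability, the hypothesis of Lemma 2 holds, and every $x$ with $V(x)\le V(x^*)+2\Lambda^4$ satisfies

$$\|u\|^2\lesssim\tau,\qquad\sum_j\ell_j(x)\lesssim\tau^2. \tag{14}$$

*Proof.* The root terms contribute at least $cm\log(1+|u|^2/m)-\Lambda^C$ to $V(x)-V(x^*)$.

Let $\tilde\rho_j$ be $\rho_j$ truncated to $[-\sqrt m/4,\sqrt m/4]$. The function $g_j$ increases with $|t|$, and $g_j''\ge1/4$ for $|t|\le\sqrt m/2$. Therefore

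$$g_j(t_j)\ge g_j(t_j^0-\tilde\rho_j)\ge g_j(t_j^0)-g_j'(t_j^0)\tilde\rho_j+\tilde\rho_j^2/8 .$$

The variable $g_j'(t_j^0)$ is symmetric and bounded by $C\Lambda$. By (5),

$$\sum_j(f_j-f_j^0)\ge\frac1{16}\sum_j\tilde\rho_j^2-\Lambda^C\langle x\rangle .$$

Next apply Lemma 1 to all evidence leaves, to bound $\sum_j\{f_j^0(x)-f_j^0(x^*)\}$ from below.

- For $k=1$, use $\phi_1(\ell_j)\ge c\tilde\ell_j$ and $\sum_j\phi_1(\ell_j(x^*))\lesssim n/m\le\tau$.
- For $k\ge3$, use $\phi_k\ge-k/2$, $\phi_k(\ell_j(x^*))\le1$ and $T\le n=\tau$.
- For $k=2$, put $U=\sum_j\tilde\ell_j^2$. Then $\sum_j\phi_2(\ell_j)\ge cU$, $T\le\sqrt{nU}$, and $\sum_j\phi_2(\ell_j(x^*))\lesssim n/m^2\le\tau$. By Young's inequality, the error in Lemma 1 is at most $cU/2+\Lambda^C(n/m^2+\langle x\rangle n^{1/3})$.

With $U=0$ for $k\ne2$, all three cases give

$$V(x)-V(x^*)\ge c\Big\{m\log\Big(1+\frac{|u|^2}m\Big)+\sum_j\tilde\rho_j^2+U\Big\}-\Lambda^C\langle x\rangle\tau .$$

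For $|x|\ge m$ the right side is at least $cm\log|x|$, which gives the hypothesis of Lemma 2.

On the stated sublevel set we thus have $\langle x\rangle\lesssim1$, and each term in braces is $\lesssim\tau$. It follows that $|u|^2\lesssim\tau$, every $\ell_j\le1$, and no $\rho_j$ is truncated. Hence $\|u\|^2\lesssim\tau$. Finally, $\sum_j\ell_j$ is at most $n\le\tau^2$ for $k\ne2$, and at most $\sqrt{nU}\lesssim\tau^2$ for $k=2$. ∎

### 5.2 CURVATURE

**Lemma 5.** Put $\Phi(x)=\sum_j\phi_k(\ell_j(x))$. There is a number $\lambda\lesssim1/m$ such that, with high probability, for all $x\in\mathcal B$ and all $w$,

$$\big|\nabla^2V(x)[w]-k\|w\|^2-\nabla^2\Phi(x)[w]\big|\le\tfrac12\|w\|^2+\lambda\Gamma(w).$$

*Proof.* Write $p_j=b_j\cdot w$, $\omega_j=b_j\cdot u$ and $s_j=|B_jw|$. On $\mathcal B$ we have

$$|\psi_j|\le C\eta,\qquad\sum_j\omega_j^2\le\eta^2m,\qquad s_j\le C|w|/\sqrt m .$$

Let dots denote derivatives in direction $w$. Then $|t_j^0|\lesssim1$, $|\dot t_j^0|\lesssim s_j$, $|\ddot t_j^0|\lesssim s_j^2$, and

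$$\dot\rho_j=\gamma_0p_j+O(|\omega_j|s_j),\qquad\ddot\rho_j=O(|p_j|s_j+|\omega_j|s_j^2).$$

By (3), replacing each $g_j(t_j)$ by $\kappa_jt_j^2/2$ changes the second derivative by

$$\lesssim\sum_j\frac{1+\omega_j^2}{m}\big\{p_j^2+(1+\omega_j^2)s_j^2\big\}\lesssim\eta^2\|w\|^2+\frac{\Gamma(w)}m .$$

Expand $t_j^2=\rho_j^2-2t_j^0\rho_j+(t_j^0)^2$ and treat the three parts in turn.

The terms $\kappa_j\rho_j^2/2$, together with the root terms, have second derivative $k\|w\|^2$ up to an error $\lesssim\eta\|w\|^2$. This follows from $|\kappa_j\gamma_0^2-k|\lesssim\eta^2$, (3), and the Cauchy–Schwarz inequality.

The terms $\kappa_jt_j^0\rho_j$ have mean zero, and their second derivatives are $\lesssim|p_j|s_j+|\omega_j|s_j^2$ in absolute value. By (5) they contribute $\lesssim\|w\|^2/\sqrt m$.

The terms $\kappa_j(t_j^0)^2/2$, together with the terms $\frac12\log(1+k\ell_j)$, have expected second derivative $\nabla^2\Phi[w]+O(\Gamma(w)/m)$. By (5), the deviation from this expectation is

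$$\lesssim\Big(\sum_js_j^4\Big)^{1/2}+\frac{|w|^2}{m}\lesssim|w|\sqrt{\Gamma(w)/m}+\frac{|w|^2}{m}.$$

The arithmetic-geometric mean inequality completes the proof. ∎

Now

$$\nabla^2\Phi[w]=\sum_j\{2\phi_k'(\ell_j)s_j^2+4\phi_k''(\ell_j)(\psi_j\cdot B_jw)^2\}.$$

On $\mathcal B$ this is nonnegative for $k=1$, and at least $-C(n/m)|w|^2$ for $k\ge3$. In both cases $\lambda\Gamma(w)\lesssim(n/m^2)|w|^2\le\eta|w|^2$. Hence

$$\nabla^2V(x)[w]\ge\|w\|^2/4\qquad(x\in\mathcal B,\ k\ne2). \tag{15}$$

For $k=2$, put $Q_x(w)=\|w\|^2+\sum_j\ell_j(x)|B_jw|^2$. Near zero we have $\phi_2'(\ell)\asymp\ell$ and $0\le\phi_2''\le C$. So on $\mathcal B$,

$$cQ_x(w)-\lambda\Gamma(w)\le\nabla^2V(x)[w]\le CQ_x(w)+\lambda\Gamma(w). \tag{16}$$

### 5.3 THE DOUBLED NETWORK

When $n$ exceeds $m^2$, inequality (16) does not give convexity. We show that sampling noise moves the minimizer to a point where the curvature is large. The argument is in the spirit of smoothed analysis (Spielman and Teng, 2004), with the perturbation supplied by the data.

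**Lemma 6.** Let $k=2$. With probability $1-O(1/\Lambda)$, every minimizer $x^0$ of $V$ satisfies $\Gamma(w)\le\eta m\,Q_{x^0}(w)$ for all $w$.

*Proof.* We show that for each root $i$, except with probability $O(\Lambda^{-2})$,

$$N_iw_i^2/m\lesssim\eta^2m\,Q_{x^0}(w)+\eta^4\Gamma(w)\quad\text{for all }w. \tag{17}$$

Summing over the $h\le\Lambda$ roots and using (4) then proves the lemma.

If $N_i\le\eta^2m^2$, then (17) is immediate. If $|x_i^0|\ge1/\eta$, it follows from $Q_x(w)\ge cN_ix_i^2w_i^2/m^2$. So suppose $N_i>\eta^2m^2\ge m$. It remains to treat minimizers with $|x_i^0|<1/\eta$. In the rest of the proof, $j$ runs over the evidence children of $i$.

*A normal perturbation.* Let $m_i\asymp m$ be the sum of squares of the training values of $X_i$. Let $n_j$ be the column of $G_j^{1/2}$ belonging to $X_i$. Then $|n_j|^2=m_i$ and $n_j\cdot\psi_j(x)=x_i$.

Return to the unconditioned law of the leaves. Let $z$ be the component of $(\xi_j)_j$ along the unit vector $(N_im_i)^{-1/2}(\mathrm{sign}(\epsilon_j)n_j)_j$. Fix the root values, all $\epsilon_j$ and $S_j$, and all components of $\xi$ orthogonal to this vector. Then $z$ is still standard normal. Write $V(x,z)$ to show the dependence on $z$. We have

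$$\partial_zV=-\frac{x_iR}{\sqrt{N_im_i}},\qquad R=\sum_j\mathrm{sign}(\epsilon_j)\,\gamma_0(\psi_j)\,g_j'(t_j). \tag{18}$$

We may assume that $\sum_j|\epsilon_j|\ge N_i/2$ and that (R) holds for some $|z|\le\Lambda$, since both events have high probability. Then $|\zeta_j|\le3\Lambda$ for every $|z|\le\Lambda$.

On $\mathcal B$ we have $t_j=\gamma_0\epsilon_j+O(\Lambda\eta+|\omega_j|)$ and $\sum_j|\omega_j|\le\eta N_i$. Together with (3) and the derivative bounds in Lemma 5, this gives

$$N_i/5\le R\lesssim N_i,\qquad|\nabla R\cdot w|\lesssim N_i\|w\|/\sqrt m,\qquad|\partial_z^2V|\le Cx_i^2/m\le1. \tag{19}$$

*The minimum as a function of $z$.* Let $\mathcal K\subset\mathcal B$ be the compact set defined by (14), with the bounds doubled so that minimizers are interior on the event of Lemma 4. This set does not depend on $z$. Put $F(z)=\min_{x\in\mathcal K}V(x,z)$.

By (4), (14), (18) and (19), on $\mathcal K$ we have $|\partial_zV|\lesssim|x_i|\sqrt{N_i/m}\lesssim\tau$. Therefore $F(z)-z^2/2$ is concave on $[-\Lambda,\Lambda]$, with Lipschitz constant $\lesssim\tau$. It has a second-order expansion almost everywhere, and the nonnegative function $1-F''$ has integral $\lesssim\tau$. By Markov's inequality, $1-F''(z)\lesssim\tau$ except with probability $O(\Lambda^{-2})$.

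*Curvature at the minimizer.* Take such a $z$. For small $y$ we have $F(z+y)\le V(x^0+yw,z+y)$, with equality at $y=0$. Comparing second-order terms gives

$$F''(z)\le\nabla^2V[w]+2\,\partial_z\nabla V\cdot w+1 .$$

This holds for every multiple of $w$. Hence

$$(\partial_z\nabla V\cdot w)^2\le\{1-F''(z)\}\nabla^2V[w]\lesssim\tau\,\nabla^2V[w].$$

By (18), $\partial_z\nabla V\cdot w=-(w_iR+x_i^0\,\nabla R\cdot w)/\sqrt{N_im_i}$. Using (19),

$$\frac{N_iw_i^2}{m}\lesssim\tau\,\nabla^2V[w]+\frac{(x_i^0)^2N_i}{m^2}\|w\|^2 .$$

The last coefficient is at most $\tau^3/(\eta m)^2\le\tau$. The upper bound in (16) and the identity $\tau=\eta^4m$ now give (17). ∎

Two consequences hold for every $k$:

$$\nabla V(x)\cdot(x-x^0)\ge c\|x-x^0\|^2\qquad(x\in\mathcal B), \tag{20}$$

$$V\text{ is convex on }\mathcal B\cap\{|x-x^0|\le\Lambda^3\}. \tag{21}$$

For $k\ne2$ both follow from (15). For $k=2$, integrate (16) along the segment from $x^0$ to $x$, with $w=x-x^0$. For any two vectors, $\int_0^1|\psi+y\psi'|^2dy\ge|\psi|^2/4$. So the integral is at least $cQ_{x^0}(w)-\lambda\Gamma(w)$, and Lemma 6 gives (20). On the set in (21) we have $Q_x\ge Q_{x^0}/2-C\Lambda^6\Gamma/m$. Thus (16) and Lemma 6 give (21).

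### 5.4 THE ALGORITHM

The algorithm cannot use $\mathcal B$ directly, because $x^*$ and the true slopes are unknown. It proceeds in four steps.

**Step 1: a starting point.** Minimize the quadratic function

$$W(x)=\sum_i\kappa_ir_i(x)^2+\sum_j\big\{\kappa_jr_j(x)^2-(1-1/\tau)\ell_j(x)\big\}.$$

This is least squares with a correction for errors in variables (Fuller, 1987) and a small ridge. Write $W(x^*+w)=W(x^*)+2D(w)+M(w)$, with $D$ linear and $M$ quadratic. The form $M$ can be computed from the data, and

$$M(w)=\sum_i\kappa_iw_i^2+\sum_j\big\{\kappa_j(p_j+\xi_j\cdot B_jw)^2-(1-1/\tau)s_j^2\big\}.$$

Apply (5) to the terms linear and quadratic in $\xi_j$, as in Lemma 5. The difference between $M(w)$ and $\|w\|^2+\Gamma(w)/\tau$ is $\lesssim\|w\|^2/\sqrt m+|w|\sqrt{\Gamma(w)/m}+\Gamma(w)/m$. Hence

$$M(w)\asymp\|w\|^2+\Gamma(w)/\tau .$$

The roots contribute $\lesssim|w|$ to $|D(w)|$. With $\psi_j^*=\psi_j(x^*)$, leaf $j$ contributes

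$$-\kappa_j(\epsilon_j-\xi_j\cdot\psi_j^*)(p_j+\xi_j\cdot B_jw)-(1-1/\tau)\,\psi_j^*\cdot B_jw .$$

Its mean is $O(|\psi_j^*|s_j/\tau)$. These means sum to $\lesssim\tau^{-1}\sqrt{n\Gamma(w)/m}\le\sqrt{\Gamma(w)}$. By (5),

$$|D(w)|\lesssim\|w\|+\sqrt{\Gamma(w)}\lesssim\sqrt{\tau M(w)}.$$

The minimizer $x^1$ of $W$ therefore satisfies $M(x^1-x^*)\lesssim\tau$. Every point satisfying (14) has $\Gamma(u)\lesssim\tau^2$, and hence $M(u)\lesssim\tau$. This includes $x^0$. It follows that the ellipsoid $\{x:M(x-x^0)\le M(x^1-x^0)\}$ lies in $\mathcal B$.

**Step 2: descent.** Identify $M$ with its matrix. Starting at $x^1$, iterate

$$x\leftarrow x-(mn^3)^{-1}M^{-1}\nabla V(x).$$

On the ellipsoid, (20) gives $\nabla V(x)\cdot(x-x^0)\ge cM(x-x^0)/n$. Lemma 5 gives $|\nabla^2V[w]|\le CnM(w)$, and so $\nabla V^TM^{-1}\nabla V\le Cn^2M(x-x^0)$. Each iteration thus multiplies $M(x-x^0)$ by at most $1-c/(mn^4)$. After polynomially many iterations we reach $\hat x$ with $M(\hat x-x^0)\le1/(mn)$, and hence $V(\hat x)\le\min V+1$.

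**Step 3: sampling the roots.** Let $\mathcal C=\{V\le V(\hat x)+\Lambda^4\}$. This set contains $\mathcal S$, and it lies in $\mathcal B$ by Lemma 4. Integrating (20) shows that it lies within distance $C\Lambda^2$ of $x^0$. By (21), $\mathcal C$ is convex and $V$ is convex on it. In the norm given by $M$, it lies between the balls about $\hat x$ of radii $(mn)^{-1/2}$ and $m^{1/2}$.

We use the following standard result (see Lovász and Vempala, 2007). Suppose a convex body has a membership test and lies between two known concentric balls. Suppose $V$ is convex on the body and can be evaluated. Then one can sample from the density proportional to $e^{-V}$ on the body in time polynomial in the dimension, the ratio of the radii, the oscillation of $V$, and the reciprocal of the total variation error.

Draw $(mn)^3$ independent points of $\mathcal C$ in this way, each with error $(mn)^{-4}$.

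**Step 4: weighting.** For each sampled $x$, draw $\Theta\sim\Pi^x$. Average $q(\Theta)$ and $q(\Theta)^2$ with weights proportional to $J(\Theta)$.

We check that these weights are nearly constant. Let $\beta_j^*$ be the true coefficient vector. Under $\Pi^x$ we have $(S_j+t_j^2)/\sigma_j^2\sim\chi^2_{m+k}$ and

$$G_j^{1/2}(\beta_j-\beta_j^*)=\xi_j+\frac{kr_j\psi_j}{1+k\ell_j}+\sigma_j(I+k\psi_j\psi_j^T)^{-1/2}\xi_j',$$

where the $\xi_j'$ are new standard normal vectors. For $x\in\mathcal B$, with high probability every node has $|\sigma_j^2-1|\lesssim\eta^2$. The right side is then $\xi_j+\xi_j'+\xi_j''$ with $|\xi_j''|\lesssim\eta(1+|\omega_j|)$. Now

$$w^TK_\Theta w=\sum_i\frac{w_i^2}{\sigma_i^2}+\sum_j\frac{\{p_j+(\xi_j+\xi_j'+\xi_j'')\cdot B_jw\}^2}{\sigma_j^2}.$$

Put $\bar K(w)=\|w\|^2+2\Gamma(w)$. Apply (5) with $\xi_j'$ adjoined to leaf $j$. With all variances set to one and $\xi_j''$ omitted, the displayed form equals $\bar K(w)$ up to relative error $\lesssim m^{-1/2}$. Also $\sum_j|\xi_j''|^2s_j^2\lesssim\eta^2\bar K(w)$. Hence $K_\Theta$ equals $\bar K$ up to relative error $\lesssim\eta$. Since $h\le\Lambda$, the weight $J$ is within a factor of two of $(\det\bar K)^{-(k-1)/2}$, which is at least $e^{-C\Lambda}$.

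The exceptional event can be expressed through the data and the new normal and chi-square variables, without reference to $x$. By Markov's inequality, for data in a set of high probability, its conditional probability is at most $e^{-c\Lambda^2}$. By (8) and the Cauchy–Schwarz inequality, its share of $E_{\Pi^x}J$ is also at most $e^{-c\Lambda^2}$.

Together with Lemma 2, this shows that $P_k$ is within $e^{-c\Lambda^2}$ in total variation of the distribution targeted by Steps 3 and 4, reweighted by a function that varies by at most a factor of four. By (7) and Chebyshev's inequality, the two weighted averages are within $1/(3mn)$ of $E_{\Pi_k}q$ and $E_{\Pi_k}q^2$ with probability $1-O(1/(mn))$. This proves our second result.

**Theorem 2.** Fix $k\ge1$ and $d$. There are a constant $C_0$ and a randomized algorithm with the following property. Consider any two-layer Gaussian network with the noninformative prior and

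$$m\ge n^{a_k}\{h\log(Lmn)\}^{C_0}.$$

Given the structure, $\mathcal D$, $e$, the bound $L$ and an interval query, the algorithm uses $\mathrm{poly}(m,n)$ real arithmetic operations and function evaluations. With probability $1-O(1/\Lambda)$ over $\mathcal D$, $e$ and its own coins, it returns $q^{(k)}$ and $v^{(k)}$ within additive error $1/(mn)$.

If $m=\lceil n^a\rceil$ with $a>a_k$, and $L$ is polynomial in $n$, the condition holds for large $n$ whenever $h\le n^\delta$ with $\delta<(a-a_k)/C_0$. The exponents in Theorem 1 are therefore sharp.

## 6 CONCLUSION

For two-layer Gaussian networks with few unobserved roots, under the assumptions of Table 1, we have shown the following.

- Conditioning on copies of the evidence can turn an easy posterior moment into an NP-hard one, even when the model is correct and the data and evidence are typical.
- The critical sample sizes are $n^{1/2}$, $n^{1/3}$ and $n$ for one, two, and three or more copies.
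- For exponents strictly between $1/3$ and $1/2$, the doubled network is tractable while the single network is hard. A third copy loses this advantage.

Theorem 2 concerns the cost of computing $q^{(k)}$ and $v^{(k)}$. It does not say that they are close to $q^{(0)}$ and $v^{(0)}$. The lower bound extends to any class that contains our networks, including hybrid networks. We have not determined the thresholds for deeper networks, for many unobserved roots, for slopes bounded by a constant, or for informative priors.
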